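# Global convergence of a Dai–Liao method for cocoercive systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Dai–Liao method of Waziri, Ahmed and Sabi'u, which has direction parameters $\xi\ge\frac14$, $\gamma<0$ and a derivative-free line search with summable tolerances $\eta_k$. Its convergence theorem assumes a symmetric, uniformly positive definite Jacobian and a lower bound on the computed step lengths. For $\xi\ge\frac12$ and nonincreasing tolerances with $\sum\eta_k^{2/3}=\infty$, we prove that the residual tends to zero for every solvable cocoercive system. Differentiability, symmetry, nonsingularity, bounded level sets and the step length bound are not needed. When the two line search constants sum to at most $\frac1{10}$ and the dimension is at least two, the condition on the tolerances is also necessary. The threshold $\xi=\frac12$ cannot be lowered. For strongly monotone Lipschitz systems we prove R-linear convergence with any summable tolerances, provided that $\xi\ge\frac12$ or the mapping is continuously differentiable.

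**Mathematics Subject Classification** 65H10 · 90C30 · 47H05

## 1 Introduction

Consider the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous. When $n$ is large, the matrices used by Newton and quasi-Newton methods are expensive to form and store. Conjugate gradient (CG) methods avoid them by iterating
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_kd_k, \tag{2}$$
where $F_k=F(x_k)$. Dai and Liao [6] derived a family of parameters $\beta_k$ from a relaxed conjugacy condition. Hager and Zhang [10] and Dai and Kou [5] found members with the sufficient descent property, and Babaie-Kafaki and Ghanbari [2] placed these in a two-parameter descent family.

One way to apply such directions to (1) is to follow each step by the hyperplane projection of Solodov and Svaiter [15]. Abubakar and Kumam [1] did this for a Dai–Liao direction. Hamiss et al. [11] recently gave a spectral CG projection method that converges for monotone mappings without Lipschitz continuity. In these methods the projection, which is absent from (2), forces the distance to the solutions to decrease.

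A second way is to keep (2) and search on $\|F\|$, following Li and Fukushima [14]. La Cruz et al. [13] used this approach with residual directions, and Cheng et al. [4] with CG directions. Both search along $\pm d_k$, assume differentiability, and need a nondegeneracy condition on the Jacobian to conclude that a root is found. La Cruz [12] treated monotone systems with residual directions. Grapiglia and Chorobura [9] obtained $O(|\log\varepsilon|)$ complexity for two methods on strongly monotone systems with Lipschitz Jacobian.

Waziri et al. [16] combined a Dai–Liao direction with a one-sided Li–Fukushima search, and called the method ADLCG. Their Theorem 3.8 states that $\|F_k\|\to0$ if the level set is bounded, the Jacobian is continuous, bounded, symmetric and uniformly positive definite, and
$$\alpha_k\ge c\,|F_k^Td_k|/\|d_k\|^2\quad\text{for all }k>0. \tag{3}$$
Condition (3) assumes away the main difficulty. The inequality $F_k^Td_k<0$ does not make $d_k$ a descent direction for $\|F\|$, so the usual lower bound on a backtracking step is unavailable.

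In this paper we analyse the same method without (3). Theorem 3.7 gives convergence for all solvable cocoercive systems when $\xi\ge\frac12$ and the tolerances are nonincreasing with $\sum\eta_k^{2/3}=\infty$. Theorem 3.8 gives a linear rate for strongly monotone Lipschitz systems when $\xi\ge\frac12$ or $F$ is continuously differentiable. Corollary 4.3 shows that, for small line search constants and $n\ge2$, the condition on the tolerances is exact.

We know of no earlier theorem covering nonsmooth and singular systems for a CG recursion with a one-sided residual search and no projection or truncation. Nor do we know of an earlier necessary and sufficient condition on the tolerances. We do not claim the whole monotone class covered by projection methods, or optimal rates such as those of anchored methods [17].

We write $\|\cdot\|$ for the Euclidean norm, and put $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. Section 2 recalls the method and describes its directions. Section 3 proves convergence, Sect. 4 gives the problems that show sharpness, and Sect. 5 concludes.

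## 2 The method and its algorithm

Fix $\phi\ge0$, $\xi\ge\frac14$ and $\gamma\le0$. With $f=\frac12\|F\|^2$ and the vector parameter $s_k$, as chosen in [16], the modified secant vector is
$$z_k=y_k+2\phi\frac{\max\{\vartheta_k,0\}}{\|s_k\|^2}s_k,\qquad \vartheta_k=(s_k-y_k)^T(F_k+F_{k+1}).$$
The direction is
$$d_{k+1}=-F_{k+1}+\frac{(z_k-t_ks_k)^TF_{k+1}}{s_k^Tz_k}s_k,\qquad t_k=\xi\frac{\|z_k\|^2}{s_k^Tz_k}-\gamma\frac{s_k^Tz_k}{\|s_k\|^2}. \tag{4}$$
If $z_k=0$, which cannot happen for strongly monotone $F$, we put $d_{k+1}=-F_{k+1}$.

**Algorithm 2.1** (ADLCG [16])

*Step 1* Choose $x_0$, $r\in(0,1)$, $\sigma_1,\sigma_2>0$ and $\eta_k>0$ with $\eta:=\sum\eta_k<\infty$. Set $d_0=-F_0$ and $k=0$.

*Step 2* If $F_k=0$, stop.

*Step 3* Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\|\alpha F_k\|^2-\sigma_2\|\alpha d_k\|^2. \tag{5}$$

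*Step 4* Set $x_{k+1}=x_k+\alpha_kd_k$, compute $d_{k+1}$ by (4), increase $k$ and return to Step 2.

Step 3 terminates because $F$ is continuous and $\eta_k>0$. Most of our results use the condition
$$\xi\ge\tfrac12,\qquad \xi-\gamma>\tfrac12. \tag{6}$$
In the range $\gamma<0$ of [16], this just says $\xi\ge\frac12$. With $\phi=\gamma=0$ it also admits the untruncated Hager–Zhang ($\xi=2$) and Dai–Kou ($\xi=1$) directions.

Put $\lambda_k=\|s_k\|$ and $e_k=d_k/\|d_k\|$. When $s_k^Tz_k>0$, write
$$z_k=(z_k^Te_k)(e_k+w_k),\qquad w_k\perp e_k,\qquad W_k=\sqrt{1+\|w_k\|^2}.$$
Thus $W_k$ is the secant of the angle between $s_k$ and $z_k$. If $z_k=0$, put $W_k=1$. Write also
$$F_{k+1}=-a_ke_k+p_k,\quad p_k\perp e_k,\qquad d_{k+1}=-F_{k+1}+b_ke_k.$$
Let $T_k$ be the tangent of the angle between $e_k$ and $-F_k$. When $a_k>0$, let $\tau_k=\|p_k\|/a_k$, the tangent of the angle between $e_k$ and $-F_{k+1}$.

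The descent bounds below are of the type found in [2,10]. Tracking $T_k$ is close in spirit to the recursion of Dai and Yuan [7] for $\|d_k\|^2/(F_k^Td_k)^2$.

**Proposition 2.2** *Suppose that $F_{k+1}\ne0$, and that $s_k^Tz_k>0$ or $z_k=0$. There are constants $c\in(0,1)$ and $C\ge1$, depending only on $\xi$ and $\gamma$, such that:*

(i) *$-F_{k+1}^Td_{k+1}\ge c\|F_{k+1}\|^2/W_k^2$ and $T_{k+1}\le CW_k^4$;*

(ii) *under (6), $-F_{k+1}^Td_{k+1}\ge\frac12\|F_{k+1}\|^2$ and $T_{k+1}\le CW_k$;*

(iii) *if $a_k>0$, and either (6) holds or $b_k\ge0$, then $T_{k+1}\le(1-c/W_k^2)\tau_k$.*

*Proof* The case $z_k=0$ is trivial. Otherwise drop the index $k$, and put $g=F_{k+1}$ and $\Delta=-g^Td_{k+1}=\|g\|^2+ab$. By (4),
$$b=p^Tw+(\xi W^2-\gamma-1)a, \tag{7}$$
so $|b|\le CW^2\|g\|$. Since $\xi\ge\frac14$,
$$\Delta\ge\|p+aw/2\|^2+a^2/4\ge c\|g\|^2/W^2.$$
The component of $d_{k+1}$ orthogonal to $g$ has norm $|b|\|p\|/\|g\|$. Hence $T_{k+1}=|b|\|p\|/\Delta$, and (i) follows.

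Next, (7) gives
$$Q:=\|g\|^2+2ab=\|p+aw\|^2+\big((2\xi-1)W^2-2\gamma\big)a^2,$$
and $\Delta=(\|g\|^2+Q)/2$. Under (6), the coefficient of $a^2$ is at least $2(\xi-\gamma)-1>0$. Therefore $Q\ge c\|g\|^2/W^2$ and $\Delta\ge\|g\|^2/2$. Moreover $|a|W\le2\|g\|+\sqrt Q$, so $|b|\le CW(\|g\|+\sqrt Q)$. This proves (ii).

In both cases of (iii), the number $q=Q/\|g\|^2$ lies in $[c/W^2,CW^2]$, and
$$T_{k+1}=\frac{|q-1|}{q+1}\,\tau\le\big(1-\min\{q,1/q\}\big)\tau. \qquad\square$$

## 3 Convergence analysis

We use the following two assumptions separately.

**Assumption 3.1** System (1) has a solution $x^*$, and $F$ is cocoercive: for some $M>0$,
$$\|F(x)-F(x')\|^2\le M\,(F(x)-F(x'))^T(x-x')\qquad\text{for all }x,x'\in\mathbb R^n.$$

Such a mapping is monotone and $M$-Lipschitz. The class contains all strongly monotone Lipschitz mappings and all mappings $I-G$ with $G$ nonexpansive. By the Baillon–Haddad theorem [3], it also contains every Lipschitz gradient of a convex function. Monotonicity alone does not suffice to define the method: for rotation of the plane by a right angle, $s_0^Tz_0=0$ while $z_0\neq0$.

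Adding a nonnegative multiple of $s_k$ to $y_k$ cannot increase its angle with $s_k$. Thus Assumption 3.1 implies that $s_k^Tz_k>0$ or $z_k=0$, and that
$$\|y_k\|\le M\lambda_k/W_k,\qquad 0\le y_k^Te_k\le M\lambda_k/W_k^2. \tag{8}$$

**Assumption 3.2** The set $\Omega=\{x:\|F(x)\|\le e^{\eta/2}\|F_0\|\}$ lies in an open convex set $\Phi$. For some $L\ge m>0$ and all $x,x'\in\Phi$,
$$\|F(x)-F(x')\|\le L\|x-x'\|,\qquad (F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2.$$

The level set in [16] lacks the factor $e^{\eta/2}$. We include it because (5) allows the residual to increase. Any smaller level set containing the iterates would serve equally well.

From now on we suppose that the algorithm does not stop. The letters $c$ and $C$ denote positive constants independent of $k$, whose values may change.

**Lemma 3.3** *Under either assumption, $\|F_k\|\le e^{\eta/2}\|F_0\|$, the sequence $\{\|F_k\|\}$ converges, and $\sum\lambda_k^2<\infty$.*

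*Proof* By (5),
$$\|F_{k+1}\|^2+\sigma_2\lambda_k^2\le(1+\eta_k)\|F_k\|^2. \tag{9}$$
This gives the bound. The terms $\eta_k\|F_k\|^2$ are then summable, and the other claims follow. □

The next three lemmas describe a run that fails. They all assume:

**(H)** Assumption 3.1 and (6) hold, and $\lim\|F_k\|>0$.

Their estimates are asserted for all large $k$. The idea that the directions of a failing CG method change slowly goes back to Gilbert and Nocedal [8].

**Lemma 3.4** *Under (H), $T_k$ and $\tau_k$ are bounded and $a_k\ge c$. The numbers $u_k=\tau_k/W_k+\lambda_k$ satisfy $\sum u_k^2<\infty$, and*
$$\|e_{k+1}-e_k\|\le C\tau_k/W_k^2. \tag{10}$$

*Proof* Fix $K$ at least as large as the constant in Proposition 2.2(ii). Suppose first that $T_k\le KW_k$. Put $\bar a_k=-F_k^Te_k$, so that $\bar a_k\ge c/(1+T_k)$. By (8),
$$a_k=\bar a_k-y_k^Te_k\ge\bar a_k(1-C\lambda_k/W_k),\qquad \|p_k\|\le\bar a_kT_k+M\lambda_k/W_k.$$
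Since $\lambda_k\to0$, we obtain $a_k\ge\bar a_k/2$ and
$$\tau_k\le T_k+C(1+T_k)\lambda_k/W_k. \tag{11}$$
For $q\in(0,1)$ and $A,B\ge0$, convexity gives $q^2(A+B)^2\le qA^2+B^2/(1-q)$. Taking $q=1-c/W_k^2$ and using Proposition 2.2(iii), we get
$$T_{k+1}^2\le T_k^2-cT_k^2/W_k^2+C(1+T_k^2)\lambda_k^2. \tag{12}$$

If instead $T_k>KW_k$, then $T_{k+1}\le T_k$. In both cases
$$1+T_{k+1}^2\le(1+T_k^2)(1+C\lambda_k^2),$$
so $T_k$ is bounded.

Now repeat the argument with $K\ge\sup T_k$. Then $a_k\ge c$, (11) and (12) hold for all large $k$. Summing (12) gives $\sum T_k^2/W_k^2<\infty$, and (11) gives $\sum u_k^2<\infty$.

To prove (10), note that $d_{k+1}=(a_k+b_k)e_k-p_k$. If $z_k\ne0$ and $W_k\ge4\tau_k$, then (7) gives $a_k+b_k\ge a_kW_k^2/4$. The angle between $e_k$ and $e_{k+1}$ is then at most $4\tau_k/W_k^2$. Otherwise $W_k\le C$, and that angle is at most $\tau_k+T_{k+1}\le2\tau_k$. □

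**Lemma 3.5** *Under (H), $\sum\lambda_k<\infty$.*

*Proof* We first show that the iterates are bounded. Let $P_k$ be the distance from $x^*$ to the backward ray $\{x_k-te_k:t\ge0\}$. Put $v=x_{k+1}-x^*$ and $t=\max\{v^Te_k,0\}$. The ray from $x_{k+1}$ in direction $-e_k$ contains the ray from $x_k$, so $\|v-te_k\|\le P_k$.

If $t>0$, monotonicity gives
$$0\le F_{k+1}^Tv=-a_kt+p_k^T(v-te_k).$$
Thus $t\le\tau_kP_k$ in all cases. By (10),
$$P_{k+1}\le\|v-te_{k+1}\|\le P_k\big(1+\tau_k\|e_{k+1}-e_k\|\big)\le P_k(1+Cu_k^2).$$
Hence $P_k$ is bounded, and so is $\|v\|\le(1+\tau_k)P_k$.

Next, by (8),
$$\|F_{k+1}\|^2-\|F_k\|^2\le2F_{k+1}^Ty_k\le-2a_k\,y_k^Te_k+Cu_k^2.$$
Therefore $\sum y_k^Te_k<\infty$.

Finally, let $E_k=F_k^T(x_k-x^*)\ge0$. Since $\|y_k\|^2\le M\lambda_k\,y_k^Te_k$,
$$E_{k+1}-E_k=F_k^Ts_k+y_k^Tv\le-c\lambda_k+C\sqrt{\lambda_k\,y_k^Te_k}\le-\tfrac c2\lambda_k+C\,y_k^Te_k.$$
Summation completes the proof. □

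We now use the rejected trial points. Put $N=\lceil4/r\rceil$ and
$$\Lambda_k=\sum_{i=k}^{k+N}\lambda_i,\qquad U_k=\sum_{i=k}^{k+N}u_i.$$
Call $k$ *good* if $\Lambda_k\ge\lambda_k/r$. For such $k$, the later iterates pass close to the last rejected point.

**Lemma 3.6** *Under (H), $\eta_k\le C\lambda_k$. If $k$ is good, then $\eta_k\le C\sqrt{\lambda_k\Lambda_k}\,U_k$.*

*Proof* Since $\|d_k\|\ge\|F_k\|/2$, we have $\alpha_k\le C\lambda_k<1$. So the point $x'=x_k+s_k/r$ was rejected. Put $y'=F(x')-F_k$. Then $\|y'\|\le C\lambda_k$ and $e_k^Ty'\ge0$, whence $F_k^Ty'\le CT_k\|y'\|$. The failure of (5) gives
$$\eta_k\le C\big(T_k\|y'\|+\lambda_k^2\big). \tag{13}$$
This proves the first claim.

For $k\le i\le k+N$, (8) and (10) give $\|e_i-e_k\|+\|F_{i+1}-F_k\|\le CU_k$. The tangents $T_k$ and $\tau_i$ are bounded, so $T_k\le\tau_i+CU_k$. Consequently
$$T_k/W_i\le CU_k. \tag{14}$$

Let $k$ be good. Follow the polygon $x_k,x_{k+1},\dots$ for a length $\lambda_k/r$, reaching a point $x''$. Let $\lambda_i'\in[0,\lambda_i]$ be the length used on the $i$th segment. Then
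$$\|x''-x'\|=\Big\|\sum_i\lambda_i'(e_i-e_k)\Big\|\le C\lambda_kU_k.$$
Also $F(x'')-F_k=\sum_iv_i$, where $v_i=F(x_i+\lambda_i'e_i)-F_i$. Cocoercivity, monotonicity along the segment and (8) give
$$\|v_i\|^2\le M\lambda_i'\,v_i^Te_i\le M\lambda_i'\,y_i^Te_i\le M^2\lambda_i'\lambda_i/W_i^2.$$
By (14) and the Cauchy–Schwarz inequality,
$$T_k\|y'\|\le C\lambda_kU_k+CU_k\sum_i\sqrt{\lambda_i'\lambda_i}\le C\sqrt{\lambda_k\Lambda_k}\,U_k.$$
Since $\lambda_k^2\le\sqrt{\lambda_k\Lambda_k}\,U_k$, the second claim follows from (13). □

**Theorem 3.7** *Suppose that Assumption 3.1 and (6) hold, and that the summable sequence $\{\eta_k\}$ is nonincreasing with*
$$\sum_k\eta_k^{2/3}=\infty. \tag{15}$$
*Then, from every starting point, Algorithm 2.1 stops at a solution or satisfies $\lim\|F_k\|=0$.*

*Proof* Otherwise (H) holds, by Lemma 3.3. We show that $\sum\eta_k^{2/3}<\infty$.

Put $J_k=\lceil\eta_k^{-1/3}\rceil$, and call $k$ *regular* if $\eta_{k+J_k}\ge\eta_k/2$. Consider the irregular indices with $\eta_k\in(2^{-i-1},2^{-i}]$. If $k$ is the first of them, they all lie in $[k,k+J_k)$. There are thus at most $\lceil2^{(i+1)/3}\rceil$ of them, and each contributes at most $2^{-2i/3}$. Summing over $i$ shows that the irregular indices contribute a finite amount.

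Let $k$ be large and regular. If an index $j$ is not good, there is $j'\in(j,j+N]$ with $\lambda_{j'}\le\lambda_j/4$. Starting from $k$, make such jumps until a good index is reached. If $\lfloor J_k/N\rfloor$ jumps were possible, they would end at some $j\le k+J_k$ with
$$\eta_k/2\le\eta_j\le C\lambda_j\le C\,4^{-\lfloor J_k/N\rfloor}.$$
This is false for large $k$. Hence there is a good $j\in[k,k+J_k]$ with $\lambda_j\le4^{-(j-k)/N}\lambda_k$.

Put $q=2^{-2/(3N)}$. Lemma 3.6 and the inequality of the arithmetic and geometric means give
$$\eta_k^{2/3}\le(2\eta_j)^{2/3}\le Cq^{j-k}(\lambda_k\Lambda_jU_j^2)^{1/3}\le Cq^{j-k}(\lambda_k+\Lambda_j+U_j^2).$$
By Lemmas 3.4 and 3.5, the last expression is summable over all pairs $j\ge k$. This contradicts (15). □

Under strong monotonicity, (15) is unnecessary and the convergence is linear.

**Theorem 3.8** *Suppose that Assumption 3.2 holds, and that either*

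(a) *(6) holds, or*

(b) *$F$ is continuously differentiable on $\Phi$.*

*Then there are $\delta>0$ and an integer $N_0$ such that*
$$\|F_k\|^2\le\|F_0\|^2\exp\big(\eta-\sigma_2\delta^2\lfloor k/N_0\rfloor\big), \tag{16}$$
*and $x_k$ converges R-linearly to a solution. In case (a), with $\kappa=L/m$, one can take*
$$\delta=c\min\{m,1/(L\kappa^3)\},\qquad N_0\le C\kappa^2\ln(2\kappa),$$
*where $c$ and $C$ depend only on $\xi,\gamma,r,\sigma_1,\sigma_2$.*

*Proof* The iterates lie in $\Omega$, so $s_k^Tz_k>0$ and $W_k\le\kappa$. By Proposition 2.2, $T_k\le\bar T$ and $\|d_k\|\ge c_0\|F_k\|$ for constants $\bar T\ge1$ and $c_0>0$. In case (a), $\bar T=C\kappa$ and $c_0=\frac12$. Call step $k$ *short* if $\lambda_k<\delta\|F_k\|$, where $\delta$ will be chosen small.

*A well aligned step is not short.* Let $T_k\le1/(2\kappa)$. If $t\ge0$ and $x_k+te_k\in\Phi$, then
$$F_k^T\big(F(x_k+te_k)-F_k\big)\le(F_k^Te_k)(m-LT_k)t\le-mt\|F_k\|/3.$$
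Such a point lies in $\Omega$ and passes (5) whenever
$$t\le\bar t:=\frac{2m\|F_k\|}{3(L^2+\sigma_1c_0^{-2}+\sigma_2)}.$$
Since $\Omega$ is a closed subset of the open set $\Phi$, the ray cannot leave $\Phi$ for $t\le\bar t$. Hence $\lambda_k\ge\min\{c_0\|F_k\|,r\bar t\}$, and the step is not short if $\delta$ is small. In case (a), $\delta\le cm/(1+L^2)$ suffices.

*A short step improves the alignment.* Let step $k$ be short and $L\delta(1+\bar T)\le\frac12$. From $\|y_k\|\le L\delta\|F_k\|$ we get $a_k\ge-F_k^Te_k/2>0$ and
$$\tau_k\le T_k+2L\delta(1+T_k)^2. \tag{17}$$

In case (b) we claim that $b_k>0$. Let $o(1)$ denote quantities tending to zero with $\delta$, uniformly in $k$. The set $\Omega$ is compact by strong monotonicity, so
$$F(x_k+te_k)-F_k=t\big(F'(x_k)e_k+o(1)\big),\qquad 0\le t\le\lambda_k/r.$$
Since $\alpha_k\le\delta/c_0<1$, the trial $t=\lambda_k/r$ was rejected. This gives $F_k^TF'(x_k)e_k\ge-o(1)\|F_k\|$, and hence
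$$y_k^TF_{k+1}\ge y_k^TF_k\ge-o(1)\lambda_k\|F_k\|.$$
On the other hand, $s_k^TF_k$ and $s_k^TF_{k+1}$ are at most $-c\lambda_k\|F_k\|$. For small $\delta$ it follows that $\vartheta_k<0$, $z_k=y_k$ and $t_k\ge\xi m$. Thus $(z_k-t_ks_k)^TF_{k+1}>0$, which proves the claim.

Proposition 2.2(iii) now gives $T_{k+1}\le(1-\omega)\tau_k$ in both cases, with $\omega=c/\kappa^2$. Require also that
$$2L\delta(2+\bar T)\le\omega/2,\qquad 2L\delta\le\omega/(8\kappa).$$
Then (17) yields
$$T_{k+1}\le(1-\omega/2)T_k+\omega/(8\kappa).$$

*Conclusion.* Put $N_0=1+\lceil(2/\omega)\ln(4\kappa\bar T)\rceil$. After $N_0-1$ consecutive short steps the tangent is at most $1/(2\kappa)$. So any $N_0$ consecutive steps include one that is not short, and (9) gives (16).

By (9) again, $\lambda_k\le C\|F_k\|$, so $x_k$ converges R-linearly. Its limit is a solution by continuity. In case (a), the stated $\delta$ meets all the requirements above. □

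## 4 Test problems and sharpness

We report no numerical experiments. Instead we analyse two planar problems on which the method fails. In both, $F$ is the Lipschitz gradient of a convex function and has a root, so Assumption 3.1 holds. Throughout this section $\sigma_1+\sigma_2\le\frac1{10}$.

**Problem 4.1** (small tolerances) *Let (6) hold, and let $\{\eta_k\}$ be nonincreasing with $\sum\eta_k^{2/3}<\infty$. Then there is such an $F$ for which $\lim\|F_k\|>0$.*

*Construction and proof* For a unit vector $v$, define the *ramp*
$$R[v,\hat x,H](x)=\min\big\{\max\{v^T(x-\hat x),0\},H\big\}\,v.$$
It is the gradient of a convex function, and it varies only in the strip $0\le v^T(x-\hat x)\le H$. We build $F$ by adding ramps as the run proceeds. Write $e^\perp$ for the counterclockwise rotation of $e$ by a right angle.

*Start.* Take $x_0=0$ and the constant mapping $(-1,0)$. The iterates are $(X_k,0)$ with $X_k$ increasing, and $d_k=(1,0)$. Fix a large $k_0$. Add a positive multiple of a ramp with normal $v_0=(1,2)/\sqrt5$ that vanishes at $(X_{k_0-1}+1,0)$ and reaches its final value $(0.1,0.2)$ at $(X_{k_0}+1,0)$.

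The earlier steps are unchanged. Step $k_0$ accepts $\alpha=1$ and gives $F_{k_0+1}=\bar F:=(-0.9,0.2)$. Here $\vartheta_{k_0}<0$, and (7) gives
$$d_{k_0+1}=\big(0.4+0.9(5\xi-\gamma),\,-0.2\big).$$
Its direction $\bar e$ does not depend on $k_0$, and
$$\bar F^T\bar e<0<\bar F^T\bar e^\perp,\qquad v_0^T\bar e>0.$$
Tilt $\bar e^\perp$ slightly towards $\bar e$ to obtain a unit vector $\nu$ having positive products with $\bar e$, $\bar e^\perp$ and $\bar F$. Fix small neighbourhoods of $\bar F$ and $\bar e$ in which all these inequalities hold uniformly.

Within these neighbourhoods, $\vartheta_k<0$ whenever $\|y_k\|/\lambda_k$ is small, as it will be at every step below. Thus $z_k=y_k$. By (7), if $W_k$ is large, then
$$e_{k+1}\text{ is obtained by turning }e_k\text{ clockwise through an angle }\asymp W_k^{-2}. \tag{18}$$
Here $\asymp$ means equality up to positive constant factors. We shall choose a large number $K$, and then $k_0$ large in terms of $K$. All constants are independent of both.

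*Blocks.* Put $k_1=k_0+1$, $\varepsilon_0=0$ and
$$\varepsilon_j=\max\{\eta_{k_j}^{1/3},\varepsilon_{j-1}/2\},\qquad k_{j+1}=k_j+\lceil1/\varepsilon_j\rceil+1.$$
For $j\ge2$ we have $\varepsilon_{j-1}/2\le\varepsilon_j\le\varepsilon_{j-1}$ and
$$\varepsilon_j\le\varepsilon_{j-1}/2+2\sum_{k_{j-1}\le k<k_j}\eta_k^{2/3}.$$
Hence $\sum\varepsilon_j\to0$ as $k_0\to\infty$.

Block $j$ consists of the steps $k_j,\dots,k_{j+1}-1$. Write $\varepsilon=\varepsilon_j$, so that $\eta_k\le\varepsilon^3$ in the block. At its start, add the ramp $R[v_j,x_{k_j},H_j]$, where
$$v_j=\varepsilon e_{k_j}+\sqrt{1-\varepsilon^2}\,e_{k_j}^\perp,\qquad H_j=C_1\sum_{k=k_j}^{k_{j+1}-2}\eta_k=O(\varepsilon^2).$$
Just before step $k=k_{j+1}-2$, add also $R[\nu,x_k,\sqrt{K\varepsilon}\,\eta_k]$. Let $h_j(x)=v_j^T(x-x_{k_j})$. We assume inductively that the ramps added before this block are constant along its search rays.

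*Ascent.* Let $k_j\le k\le k_{j+1}-2$, and suppose that $\chi_k=v_j^Te_k\asymp\varepsilon$. For a trial of length $t$, the first ramp raises $\|F\|^2$ by an amount
$$\asymp\min\{\chi_kt,\ H_j-h_j(x_k)\}.$$
The second ramp, if present, adds a nonnegative amount $O(\sqrt{K\varepsilon}\,\eta_k)$. The two penalty terms in (5) sum to $\asymp t^2$.

For a suitable fixed $C_1$, the trial therefore fails if the minimum is at least $C_1\eta_k$. It passes if $\chi_kt\le c\eta_k$, since then $t^2=O(\varepsilon\eta_k)$. The first trial has length $\|d_k\|\ge c$. By induction on $k$,
$$H_j-h_j(x_k)\ge C_1\eta_k,\qquad rc\,\eta_k\le\chi_k\lambda_k<C_1\eta_k.$$

Before the last ascent step, $y_k$ is parallel to $v_j$, so $W_k=1/\chi_k$. By (18), $1/\chi_k$ increases by at most $C$ per step. This justifies $\chi_k\asymp\varepsilon$.

The last ascent step crosses the whole strip of the second ramp. Thus $\|y_k\|\asymp\eta_k$ and $y_k^Te_k\asymp\sqrt{K\varepsilon}\,\eta_k$, and the direction turns through an angle $\asymp K\varepsilon$. The ascent has length $O(\varepsilon)$. It ends at $q_j=x_{k_{j+1}-1}$, at height $h:=h_j(q_j)\asymp H_j$.

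*Descent.* For large $K$, the new direction satisfies $v_j^Te=-\chi$ with $\chi\asymp K\varepsilon$. A trial of length $t\ge h/\chi$ leaves the strip and lowers $\|F\|^2$ by an amount $\asymp h$. It passes if also $t\le c\sqrt h$.

Since $h/\chi=O(\sqrt h/K)$, some trial satisfies both conditions when $K$ is large. The accepted step is at least as long, so $h_j(x_{k_{j+1}})\le0$. By (5), its length is $O(\varepsilon)$. It has $y=-hv_j$, so the direction turns by a further angle $\asymp K^2\varepsilon^2$.

The block thus has length $O(\varepsilon_j)$, changes $F_k$ by $O(\varepsilon_j^2)$, and turns clockwise by an angle $\asymp K\varepsilon_j$. For large $k_0$, the run stays in the chosen neighbourhoods. All later directions have negative product with $v_j$ and positive products with $\nu$ and $v_0$. This proves the inductive assumption.

*Later ramps do not alter earlier steps.* The normal of each ramp added in a block has positive product with all earlier directions. The ramp therefore vanishes on the earlier polygon, which contains the trial points of the steps $k\le k_0$.

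At any other earlier trial point, $F$ equals $\bar F$ plus a nonnegative combination of $\nu,v_1,v_2,\dots$. These vectors and $\bar F$ have pairwise positive products. A new ramp can only increase $\|F\|$ there, so rejected points remain rejected.

*Lipschitz continuity.* The strips with normal $\nu$ are disjoint. We show that each point lies in at most two of the strips with normals $v_j$, $j\ge1$.

We have $h_i(q_j)\le0$ for $i\ne j$. The ascent in block $j$ has length at least $cH_j/\varepsilon_j$, and $v_{j-1}^Te\le-cK\varepsilon_{j-1}$ along it. Hence $h_{j-1}(q_j)\le-cKH_j$ for $j\ge2$.

The normals turn clockwise, with an angle $\asymp K\varepsilon_j$ between $v_j$ and $v_{j+1}$. For $i<j<i'$ we can thus write $v_j=Av_i+Bv_{i'}$ with $A,B>0$, and
$$h_j(x)-h_j(q_j)=A\big(h_i(x)-h_i(q_j)\big)+B\big(h_{i'}(x)-h_{i'}(q_j)\big).$$
It follows that $\{j:h_j(x)\ge0\}$ is an interval of integers. If $j$ is interior to this interval, take $i=j-1$ and $i'=j+1$. Then $A\ge c$, because $\varepsilon_j\ge\varepsilon_{j-1}/2$. So $h_j(x)\ge cKH_j>H_j$ for large $K$, and $x$ is outside the $j$th strip.

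The partial sums of the ramps are therefore uniformly Lipschitz. Their heights are summable, so they converge uniformly to a bounded Lipschitz gradient of a convex function.

*A root.* The iterates are bounded. A trial of length $t$ with $\sigma_2t^2>(1+\eta_0)\sup\|F_k\|^2$ fails whatever the value of $F$. Choose a ball $\mathcal B$ containing $x_0$ and all the remaining trial points, and add the gradient of $\frac12\operatorname{dist}(x,\mathcal B)^2$. The run is unchanged. The potential is now coercive, so $F$ has a root. Yet $F_k$ stays near $\bar F\ne0$. □

**Problem 4.2** (small $\xi$) *Let $\xi-\gamma<\frac12$, $r=\xi/(1-\xi)$ and $\eta_k=(k+1)^{-3/2}$. Let*
$$F(X,Y)=(X,0)+\max\{X+\delta Y-\tfrac12,0\}\,(1,\delta),\qquad x_0=(1,0).$$
*For small $\delta>0$, $\lim\|F_k\|>0$.*

*Proof* The first unit step is accepted and gives $x_1=(-\frac12,-\frac\delta2)$. By (7), $d_1$ has the form
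$$d_k=c_k|X_k|\,(1,\pm T_k), \tag{19}$$
with $c_1=\xi-\gamma+O(\delta^2)$ and $T_1\asymp\delta$.

Continue the run, for the moment, with the mapping $(X,0)$. Then $\vartheta_k=0$. Formula (4) preserves (19) with alternating signs, and
$$c_{k+1}=\xi-\frac{\gamma}{1+T_k^2},\qquad T_{k+1}=\frac{1-c_{k+1}}{c_{k+1}}T_k,\qquad X_{k+1}=(1-\alpha_kc_k)X_k.$$
Since $c_{k+1}\le\xi-\gamma<\frac12$, all trial points have $X<0$, and $T_k\ge c\delta q^k$ for some $q>1$.

Describe a trial by $\mu=\alpha c_kT_k$, and let $\mu_k$ be the accepted value. Then $|Y_{k+1}-Y_k|=\mu_k|X_k|$. A trial with $\sigma_2\mu^2>2$ fails for any mapping. Hence $\alpha_kc_k=\mu_k/T_k$ is summable, and $\lim|X_k|>0$.

It remains to show that this is also the run for $F$. Let $k\ge\delta^{-1/2}$. Then $1/T_k$ is uniformly negligible compared with $\eta_k-\eta_{k+1}$ as $\delta\to0$. For $\sigma_2\mu^2\le2$, the test (5) reads
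$$\sigma_2\mu^2\le\eta_k+O(1/T_k).$$
By the choice of $r$,
$$c_{k+1}T_{k+1}=r^{-1}c_kT_k\big(1+O(T_k^{-2})\big).$$
Thus $\alpha=\alpha_{k+1}/r\le1$ has the value $\mu=\mu_{k+1}(1+O(T_k^{-2}))$ at step $k$, and it passes the test there. Therefore $\mu_{k+1}\le\mu_k+O(T_k^{-2})$.

As $|X_k|$ decreases, the sequence $\mu_k|X_k|$ has total variation $O(1)$ for $k\ge\delta^{-1/2}$. The increments of $Y_k$ alternate in sign, so $|Y_k|=O(\delta^{-1/2})$ for all $k$. For small $\delta$, every trial with $\sigma_2\mu^2\le2$ then satisfies $X+\delta Y<\frac12$. There $F=(X,0)$, so the two runs coincide. □

Every $\xi\in[\frac14,\frac12)$ admits a $\gamma<0$ with $\xi-\gamma<\frac12$. So, within the range $\gamma<0$ of [16], the hypothesis $\xi\ge\frac12$ of Theorem 3.7 cannot be replaced by a smaller lower bound.

Theorem 3.7 and Problem 4.1, padded with zero components when $n>2$, give the following characterization.

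**Corollary 4.3** *Let $n\ge2$ and $\sigma_1+\sigma_2\le\frac1{10}$, let (6) hold, and let $\{\eta_k\}$ be nonincreasing and summable. Algorithm 2.1 drives the residual to zero for every solvable cocoercive system and every starting point if and only if $\sum\eta_k^{2/3}=\infty$. For $\eta_k=(k+1)^{-\theta}$ with $\theta>1$, this means $\theta\le\frac32$.*

## 5 Conclusion

The ADLCG method needs neither a symmetric Jacobian nor the step length hypothesis (3). Under (6), with nonincreasing tolerances satisfying (15), it drives the residual to zero on every solvable cocoercive system. On strongly monotone Lipschitz systems it converges R-linearly if (6) holds or $F$ is continuously differentiable.

The values $\xi=\frac12$ and $\gamma=-\frac12$ used in the experiments of [16] satisfy (6). The tolerances $(k+1)^{-2}$ used there suffice for strongly monotone Lipschitz systems, but can fail on cocoercive ones. Replacing them by $(k+1)^{-3/2}$ removes this failure. We have not decided the cocoercive case for $\xi<\frac12\le\xi-\gamma$ or for $(\xi,\gamma)=(\frac12,0)$, and we give no rate without strong monotonicity.
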